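# On the Rate of Joint Spatial and Temporal Calibration in Tightly-coupled Ultrawideband-aided Inertial Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

An ultrawideband (UWB) radio and an inertial measurement unit (IMU) on one vehicle are separated by a lever arm and a temporal offset. The excitation conditions known for this system treat the two offsets one at a time. They do not say how accurately both can be recovered from the same noisy ranges.

This report gives matching upper and lower bounds on the local minimax error. We assume smooth motion on a fixed time window, exact IMU readings, $n$ rounds of ranges with Gaussian noise, and a radio that stays off the plane of three non-collinear anchors. When only the two offsets are unknown, we classify all motions: the error has order $n^{-1/2}$, $n^{-1/6}$ or $n^{-1/10}$, or has no polynomial rate. We then let the initial navigation state and both biases be unknown as well. For a nonzero lever arm, a generic attitude history can be completed to one motion with rate exactly $n^{-1/6}$ and to another with rate exactly $n^{-1/10}$. These motions excite all six IMU channels. On them, the temporal offset alone, or the rest of the state alone, can be estimated with error $O(n^{-1/2})$.

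**Contents.** 1 Introduction · 2 System Modelling · 3 Calibration rate analysis · A Lemmas and their proofs

## 1 Introduction

A tightly-coupled UWB-aided inertial system corrects dead reckoning with distances to fixed anchors. To predict a distance, it must know where the radio sits relative to the IMU and how the two clocks differ. Both offsets are often estimated from the navigation data itself.

Goudar [1] and Goudar and Schoellig [2] analyze this problem in two parts. Following [3], they give conditions for local identifiability of the temporal offset. Following [4], they give conditions for local weak observability of the remaining state. Together, the conditions are met by three non-collinear anchors, a radio off their plane, and excitation of all accelerometer and gyroscope axes. It is natural to ask whether the two results can be strengthened to one guarantee, with everything estimated jointly at the usual rate $n^{-1/2}$.

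The closest work on the joint problem identifies degenerate motions. Yang et al. [5] use a linearized analysis to show that a camera–IMU temporal offset is unobservable when the angular velocity is constant and so is either the body-frame velocity or the world-frame acceleration. Kelly [6] and Kelly, Kyaw and Giamou [7] exhibit exact delay symmetries along trajectories generated by a constant element of the Galilean Lie algebra. A recent estimator for both offsets is given in [8]. It is also familiar in surveying that, at constant speed, latency resembles an along-track mounting error. To our knowledge, the attainable accuracy has not been determined for motions on which the Jacobian is singular but the offsets remain identifiable.

We show that the proposed strengthening fails, and measure by how much. In the model of Section 2, which has exact IMU readings and Gaussian range noise, we prove the following.

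- **Theorem 1.** With the initial navigation state and biases known, the only polynomial local minimax rates are $n^{-1/2}$, $n^{-1/6}$ and $n^{-1/10}$. Explicit kinematic conditions decide which one applies, if any.
- **Proposition 1.** A finite-sample lower bound holds for records of any length when the radio's body-frame velocity is nearly constant.
- **Theorem 2.** With all 19 parameters unknown and a nonzero lever arm, both slow rates occur for generic attitude histories and suitable translations. These motions satisfy the hypotheses of both theorems of [1].

The mechanism is that a pair of lever arms can realize a diagonal Padé approximant of a delay. Padé approximation and Le Cam's two-point method are classical. The exponents $1/2,1/6,1/10,\dots$ also appear in the work of Heinrich and Kahn on finite mixtures [9]. As they do, we compare pairs of nearby parameters and use a minimum-distance estimator. In Theorem 1 the list stops at $1/10$ because of a rigidity property of rotations (Lemma 2).

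## 2 System Modelling

We use the gravity-aligned world frame and the IMU body frame of [1]. The observation window is $I=[0,T]$. All motions are $C^\infty$ on an open interval containing $I$.

### 2.1 System parameterization

Let $p(t)$ and $R(t)\in SO(3)$ be the position and attitude of the IMU at IMU time $t$. The parameter is
$$\xi=\big(p(0),\ \dot p(0),\ R(0),\ b_a,\ b_\omega,\ \ell,\ t_d\big).$$
Here $b_a,b_\omega$ are constant biases, $\ell$ is the lever arm and $t_d$ is the temporal offset. Using a chart on $SO(3)$, we regard $\xi$ as a point of $\mathbb R^{19}$. We work near a nominal value $\xi^*$. After relabelling the IMU clock, $t_d^*=0$.

### 2.2 Motion model

The readings $a_m(t),\omega_m(t)$ are known exactly and stay fixed as $\xi$ varies. With $a=a_m-b_a$ and $\omega=\omega_m-b_\omega$,
$$\dot R=R[\omega]_\times,\qquad \ddot p=Ra-g,\qquad z=p+R\ell ,$$
where $g\neq0$ is the gravity vector and $z$ is the position of the radio. From now on $p,R,z,a,\omega$ denote the nominal motion, and a subscript $\xi$ marks any other.

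We write $\nabla X=\dot X+\omega\times X$, so that $\frac{d}{dt}(RX)=R\nabla X$.

### 2.3 Observation model

At UWB time $t$ the radio is at $Z_\xi(t)=z_\xi(t+t_d)$. We use this exact shift, which [1] approximates by one integration step. For anchors $A_1,\dots,A_N$, the data are
$$Y_{ij}=|Z_\xi(jT/n)-A_i|+\sigma\varepsilon_{ij},\qquad 1\le i\le N,\quad 1\le j\le n,$$
where $\sigma>0$ and the $\varepsilon_{ij}$ are independent standard Gaussians. Throughout, we assume the geometric conditions of [1]:

- **(C1)** $A_1,A_2,A_3$ are non-collinear;
- **(C2)** $z(t)$ lies off their plane for all $t\in I$.

Our lower bounds remain valid if independent noise or drift is added to the IMU readings, since an estimator could add it itself. The upper bounds are for exact readings.

## 3 Calibration rate analysis

A *calibration problem* declares some coordinates of $\xi$ unknown and fixes the others at their nominal values. It has **rate** $n^{-\alpha}$ at $\xi^*$ if, for every sufficiently small closed ball $U$ centred at $\xi^*$ in the unknown coordinates, there are $c,C>0$ such that, for all large $n$,
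$$c\,n^{-\alpha}\le\inf_{\hat t_d}\sup_{\xi\in U}\mathbb E_\xi|\hat t_d-t_d|\le\inf_{\hat\xi}\sup_{\xi\in U}\mathbb E_\xi|\hat\xi-\xi|\le C\,n^{-\alpha}.\tag{1}$$

For a function $u$ on an interval $J$, put
$$\|u\|_J=\sup_{[s,t]\subset J}\Big|\int_s^t u\Big|.$$
This is a norm on continuous functions. For a $C^1$ matrix function $B$, integration by parts gives
$$\|Bu\|_J\le\Big(\sup_J|B|+\int_J|\dot B|\Big)\|u\|_J.\tag{2}$$

By Lemma 1, the lower and upper bounds in (1), with $\alpha=1/(2k)$, follow respectively from two deterministic properties:

- **(L$_k$)** There are $\xi_\pm(h)\to\xi^*$ as $h\to0$, with temporal offsets $\pm h$, such that $\sup_I|Z_{\xi_+}-Z_{\xi_-}|=O(|h|^k)$.
- **(U$_k$)** There is $c>0$ such that $\|Z_\xi-Z_{\xi'}\|_I\ge c|\xi-\xi'|^k$ for all $\xi,\xi'$ near $\xi^*$.

### 3.1 Calibration of the two offsets

In this subsection only $(\ell,t_d)$ is unknown. Consider the following conditions on $I$:

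- **(D1)** The radio has constant body-frame velocity: $\dot z=Rv$ for a constant $v$.
- **(D2)** For this $v$, there are constant vectors $c_0,c_1$ such that
$$\dot\omega\times v+\omega\times(\omega\times v)=\omega\times c_1+c_0.$$
- **(D3)** Either $\omega$ is constant, or $z^{(3)}=-\rho^2\dot z$ for a constant $\rho\ge0$.

Under (D1), the second alternative in (D3) says that the radio is at rest or moves uniformly along a line or circle. Let
$$\mathcal V_j=\{Rx_0+\dot Rx_1+\dots+R^{(j)}x_j:\ x_0,\dots,x_j\in\mathbb R^3\}.$$
Then (D2) says that $\ddot Rv=\dot Rc_1+Rc_0\in\mathcal V_1$. In particular, (D1) and (D3) together imply (D2).

**Theorem 1.** *Assume (C1) and (C2), and let only $(\ell,t_d)$ be unknown.*

1. *If (D1) fails, the rate is $n^{-1/2}$.*
2. *If (D1) holds and (D2) fails, the rate is $n^{-1/6}$.*
3. *If (D1) and (D2) hold and (D3) fails, the rate is $n^{-1/10}$.*
4. *If (D1) and (D3) hold, the lower bound in (1) holds for every $\alpha>0$. If they hold on a neighbourhood of $I$, the minimax error does not tend to zero.*

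**Proof.** Put $k=1,3,5$ in cases 1, 2, 3 respectively, and write $\partial=d/dt$.

**Step I: comparing two parameters.** Write the two parameters as
$$t_d^\pm=\bar\tau\pm h,\qquad \ell^\pm=\ell^*+m\mp d,$$
and let $\bar z=z+Rm$. At UWB time $t-\bar\tau$, their radio positions differ by
$$\Delta(t)=\bar z(t+h)-\bar z(t-h)-\big(R(t+h)+R(t-h)\big)d.\tag{3}$$
If $d=hu$ with $m,u$ bounded, Taylor's formula gives $\Delta/(2h)=\Pi+O(h^6)$ uniformly on $I$, where
$$\Pi=\Big(1+\frac{h^2\partial^2}{6}+\frac{h^4\partial^4}{120}\Big)\dot{\bar z}-\Big(1+\frac{h^2\partial^2}{2}+\frac{h^4\partial^4}{24}\Big)Ru.\tag{4}$$
With $e=\dot z+\dot Rm-Ru$, this implies
$$\frac{\Delta}{2h}=e+\frac{h^2}{6}\ddot e-\frac{h^2}{3}\ddot Ru+O(h^4).\tag{5}$$

**Step II: lower bounds.** Take $\bar\tau=0$. The choice $m=d=0$ proves (L$_1$).

Under (D1), take $m=0$ and $u=v$. Then $e=0$ and
$$\Delta=-\tfrac23h^3\ddot Rv+O(h^5),\tag{6}$$
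which proves (L$_3$).

Under (D1) and (D2), take $m=h^2c_1/3$ and $u=v-h^2c_0/3$. Then $e=h^2\ddot Rv/3$, so the terms of order $h^2$ in (5) cancel. This proves (L$_5$).

**Step III: upper bounds.** The function $\dot z$ and the columns of $R,\dots,R^{(4)}$ span a finite-dimensional space of functions on $I$. Choose a compact interval $J\subset(0,T)$ such that restriction to $J$ is injective on this space. This is possible because the kernels of restriction decrease as $J$ grows and have trivial intersection.

Suppose that (U$_k$) fails. Then there is a sequence of pairs of distinct parameters, both tending to $\xi^*$, along which
$$\|\Delta\|_J=o\big((|h|+|d|)^k\big).$$
By (3), $\Delta=-2Rd+O(|h|)$. Since $d\mapsto\|Rd\|_J$ is a norm, $|d|=O(|h|)$, and in particular $h\ne0$. Pass to a subsequence along which $u=d/h$ converges to a vector $u_0$.

Now $\|\Pi\|_J=o(h^{k-1})$. The functions $\Pi$ lie in a fixed finite-dimensional space of smooth functions, on which all norms are equivalent. Hence $\Pi$ and its first four derivatives are $o(h^{k-1})$ uniformly on $J$. Applying $1-h^2\partial^2/6+7h^4\partial^4/360$ to (4) gives
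$$\dot z+\dot Rm-Ru-\frac{h^2}{3}\ddot Ru+\frac{h^4}{45}R^{(4)}u=o(h^{k-1})\quad\text{uniformly on }J.\tag{7}$$

In the limit, $\dot z=Ru_0$ on $J$, and hence on $I$. This is a contradiction in case 1. In the other two cases $u_0=v$, and the first three terms of (7) belong to $\mathcal V_1$.

In case 2, reduce (7) modulo $\mathcal V_1$ and divide by $h^2$. The limit gives $\ddot Rv\in\mathcal V_1$, which is (D2), a contradiction.

In case 3, reduce (7) modulo $\mathcal V_2$ and divide by $h^4$. The limit gives $R^{(4)}v\in\mathcal V_2$. Lemma 2 then yields (D3), again a contradiction.

**Step IV: the last case.** If $z^{(3)}=-\rho^2\dot z$, take $\bar\tau=0$, $m=0$ and $d=v\tan(\rho h)/\rho$, read as $hv$ when $\rho=0$. Then $\Delta=0$, because
$$z(t+h)-z(t-h)=\frac{2\sin\rho h}{\rho}\dot z(t),\qquad \dot z(t+h)+\dot z(t-h)=2\cos(\rho h)\,\dot z(t).$$
If $\omega$ is constant, take $t_d^\pm=\pm h$ and
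$$\ell^\pm=\ell^*+\int_0^{\mp h}e^{s[\omega]_\times}v\,ds.$$
Both radio positions then equal $z(t)$.

These identities need the hypotheses on $[t-|h|,t+|h|]$. If the hypotheses hold on a neighbourhood of $I$, we obtain exactly indistinguishable pairs in every ball $U$. If they hold only on $I$, the difference of the two positions is smooth in $(t,h)$. All its $h$-derivatives at $h=0$ vanish for $t\in(0,T)$, and by continuity for $t\in I$. Thus (L$_k$) holds for every $k$. ∎

**Examples.** All four cases occur, and (C1) and (C2) can be met in each by placing the anchors suitably.

1. A body that accelerates without rotating violates (D1).

2. Consider a car at constant nonzero speed $V$, without slip, with the radio above the middle of the rear axle. Then $v=(V,0,0)$ and $\omega=(0,0,r(t))$. The first component of (D2) would make $r^2$ an affine function of $r$. Hence every nonconstant yaw rate gives the rate $n^{-1/6}$.

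3. Let the radio follow a unit-speed curve of constant curvature $\kappa>0$ and nonconstant torsion $w(t)$, with $R$ its Frenet frame. Then $v=e_1$ and $\nabla^2v=\kappa\nabla e_2=(-\kappa^2,0,\kappa w)$, so the rate is $n^{-1/10}$. An example with three independent gyroscope channels, for $T<1$, is
$$\omega=\Big(-\frac{1+2t}{3\sqrt{1-t^2}},\ 2+t,\ \sqrt{1-t^2}\Big),\qquad \dot z=Re_1.$$
Here (D2) holds with $c_1=(2/3,0,-4)$ and $c_0=(3,0,0)$. Condition (D3) fails because the first component of $\nabla^2e_1$ is $-5-4t$.

4. A radio that moves uniformly on a circle, while the body rolls arbitrarily about the direction of travel, falls under case 4.

The Jacobian is singular in each of cases 2, 3 and 4, so a rank test cannot tell them apart.

Condition (D1) is an exact identity. The next bound needs it only approximately.

**Proposition 1.** *Suppose that $M$ scalar ranges are taken at arbitrary fixed times and to arbitrary anchors, with independent $\mathcal N(0,\sigma^2)$ errors. Let $\tau>0$ and $v\in\mathbb R^3$. Suppose that $|R^T\dot z-v|\le\delta$ and $|z^{(3)}|\le j_0$ within $\tau/2$ of each measurement time. If*
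$$\sqrt M\,\Big(\delta\tau+\frac{j_0\tau^3}{12}\Big)\le\sigma,$$
*then every estimator satisfies $\mathbb P(|\hat t_d-t_d|\ge\tau/2)>0.3$ at one of the two parameters $(\ell,t_d)=(\ell^*\mp\tau v/2,\ \pm\tau/2)$.*

**Proof.** Put $h=\tau/2$. The error formula for the trapezoidal rule turns (3) into
$$\Delta(t)=-\frac12\int_{-h}^h(h^2-s^2)z^{(3)}(t+s)\,ds+h\sum_\pm(\dot z-Rv)(t\pm h).$$
Thus $|\Delta|\le j_0\tau^3/12+\delta\tau$. The two mean data vectors are therefore within distance $\sigma$, and Lemma 1(a) applies. ∎

For scale, take $\sigma=2$ cm and offsets of $\pm25$ ms, values used in the simulations of [2]. Let $|v|=1$ m/s and $j_0=1$ m/s³. With $\delta=0$, the bound applies up to $3.6\times10^6$ ranges, about two days of data at 20 Hz. With $\delta=1$ cm/s it applies up to about 1500 ranges. If the lever arm were known, the two offsets would predict positions about 5 cm apart.

### 3.2 Calibration of the full state

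Adding unknowns preserves all the lower bounds above. We now show that both slow rates are attained exactly when all 19 parameters are unknown, on motions that excite every IMU channel.

Let $f=\ddot z+g$, and let $F=R^Tf$ be the body-frame specific force at the radio. We use the following excitation condition:

- **(E)** Let $P$ be a vector polynomial and $q$ a scalar polynomial, both of degree at most four in $(\omega,\dot\omega,\ddot\omega,\omega^{(3)})$. If $F\cdot P+q$ vanishes on $I$ along the motion, then $P$ and $q$ are the zero polynomials.

Given any attitude history and any constant $v\ne0$, we can define the translation by either of the following equations, imposed on a neighbourhood of $I$:

- **(M1)** $\dot z=Rv$, that is, constant body-frame velocity;
- **(M2)** $z^{(3)}=Rv$, that is, constant body-frame jerk, with $f(0)\ne0$.

In both families, (E) holds for an open dense set of angular velocity histories (Lemma 4). Condition (C2) can be arranged by translating the motion.

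**Theorem 2.** *Assume (C1), (C2), (E), $\ell^*\ne0$, and either (M1) or (M2). Then:*

1. *The six IMU channels and the constant function are linearly independent on $I$.*
2. *If $t_d$ is known, the other parameters can be estimated with error $O(n^{-1/2})$, uniformly near $\xi^*$. The same holds if instead $\ell$ is known under (M1), or $b_a$ is known under (M2). In particular, it holds when $t_d$ is the only unknown.*
3. *If all 19 parameters are unknown, the map $\xi\mapsto Z_\xi|_I$ is injective near $\xi^*$. The rate is $n^{-1/6}$ under (M1) and $n^{-1/10}$ under (M2).*

**Proof.** We have $a=F-\nabla^2\ell^*$. A relation $x\cdot a+x'\cdot\omega+x_0=0$ with constant coefficients therefore has the form in (E), with $P=x$. It follows that $x=0$, and then that $x'=0$ and $x_0=0$. This proves part 1.

Put $k=3$ under (M1) and $k=5$ under (M2).

**Step I: lower bounds.** We construct a smooth curve $\xi(h)$ through $\xi^*$ with temporal offset $h$, and set $\xi_\pm=\xi(\pm h)$.

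Under (M1), use the lever arm $\ell^*-hv$, as in (6).

Under (M2), keep $R$ and replace $p$ by $p-h\dot z$. This path has second derivative $R(a-hv)-g$. It is therefore produced by the same readings, with accelerometer bias $b_a^*+hv$ and a changed initial position and velocity. Use the lever arm $\ell^*+h^3v/3$. Since $Rv=z^{(3)}$,
$$Z_{\xi(h)}(t)=\Big(z-h\dot z+\frac{h^3}{3}z^{(3)}\Big)(t+h).$$
We have $\sinh x-(x-x^3/3)\cosh x=2x^5/15+O(x^7)$, and $z^{(5)}=\ddot Rv$.

In both families, Taylor's formula now gives
$$Z_{\xi(h)}-Z_{\xi(-h)}=\gamma_kh^k\ddot Rv+O(h^{k+2}),\qquad\gamma_3=-\tfrac23,\quad\gamma_5=\tfrac4{15}.\tag{8}$$
This expansion may be differentiated in $t$. It proves (L$_k$).

**Step II: eliminating the navigation state.** Write
$$\pi=(b,\lambda,\beta)=(b_a^*-b_a,\ \ell-\ell^*,\ b_\omega^*-b_\omega).$$
Then $\ddot z_\xi+g=R_\xi F_\pi$, where
$$F_\pi=a+b+\dot\omega\times(\ell^*+\lambda)+(\omega+\beta)\times\big((\omega+\beta)\times(\ell^*+\lambda)\big).$$
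Hence $|\ddot z_\xi+g|^2=|F_\pi|^2$ does not depend on the initial navigation state. The derivative of $F_\pi$ at $\pi=0$ is
$$L\pi=b+\nabla^2\lambda+K_\beta\omega,\qquad K_\beta x=\beta\times(x\times\ell^*)+x\times(\beta\times\ell^*).\tag{9}$$

Let $\eta=(0,v,0)$ under (M1) and $\eta=(v,0,0)$ under (M2). In both cases
$$\nabla F=R^Tz^{(3)}=L\eta.\tag{10}$$
The $\pi$-component of $\xi(h)$ is $-h(\eta+\zeta_h)$, where $\zeta_h=0$ under (M1) and $\zeta_h=(0,-h^2v/3,0)$ under (M2).

**Step III: the Jacobian.** Consider a tangent vector at $\xi^*$ that has zero $t_d$-component and gives zero variation of $Z$ on $I$. Its $\pi$-component satisfies $F\cdot L\pi=0$. By (E) and Lemma 3, $\pi=0$.

The variation of attitude is then a constant infinitesimal rotation $\phi$ of the world frame, and $\phi\times f=0$. Suppose that $\phi\ne0$. Then $f\times\dot f=0$, so $F\times L\eta=0$ by (10). Thus $F\cdot(L\eta\times x)=0$ for every constant $x$. By (E), $L\eta$ is the zero polynomial, contrary to Lemma 3. Hence $\phi=0$. The remaining variation of $Z$ is $\delta p(0)+t\,\delta\dot p(0)$, so the tangent vector is zero.

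By (8), the tangent $\xi'(0)$ lies in the kernel of the Jacobian of $\xi\mapsto Z_\xi|_I$. It therefore spans that kernel. Its $t_d$-component is $1$ and its $\pi$-component is $-\eta$. Each restriction in part 2 thus makes the Jacobian injective. This gives (U$_1$) and proves part 2.

**Step IV: expanding a scalar residual.** Define
$$\Psi(\pi,\zeta,h)(t)=\frac{|F_{\pi-h(\eta+\zeta)}(t+h)|^2-|F_{\pi+h(\eta+\zeta)}(t-h)|^2}{2h}.$$
This function extends smoothly to $h=0$. Since $F_\pi\cdot\dot F_\pi=F_\pi\cdot\nabla F_\pi$,
$$\Psi(\pi,\zeta,0)=2F_\pi\cdot\big(\nabla F_\pi-\mathrm DF_\pi[\eta+\zeta]\big),$$
where $\mathrm D$ is the derivative in $\pi$. By (10), the second factor vanishes at $(\pi,\zeta)=(0,0)$. The derivative of $\Psi$ in $(\pi,\zeta)$ at the origin is therefore
$$\mathcal A(\pi,\zeta)=2F\cdot(\nabla L\pi-L\zeta-H_\beta).$$
Here $\beta$ is the last component of $\pi$. Under (M1), $H_\beta=\beta\times(\omega\times v)+\omega\times(\beta\times v)$. Under (M2), $H_\beta=0$.

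Consider two parameters with temporal offsets $\bar\tau\pm h$ and $\pi$-components $\pi\mp h(\eta+\zeta)$. Their tracks $Z_\pm$ satisfy
$$2h\,\Psi(\pi,\zeta,h)(t)=\big[(\ddot Z_++\ddot Z_-+2g)\cdot(\ddot Z_+-\ddot Z_-)\big](t-\bar\tau).\tag{11}$$
Applying this to the pair in (8) gives
$$\Psi(0,\zeta_h,h)=\gamma_kh^{k-1}F\cdot\nabla^4v+O(|h|^k).$$
By continuity of the derivative of $\Psi$, as $(\pi,\zeta,h)\to0$ we have, uniformly on $I$,
$$\Psi(\pi,\zeta,h)=\gamma_kh^{k-1}F\cdot\nabla^4v+\mathcal A(\pi,\zeta-\zeta_h)+o\big(h^{k-1}+|\pi|+|\zeta-\zeta_h|\big).\tag{12}$$

By (E) and Lemma 3, the linear map
$$(s,\pi,\zeta)\mapsto sF\cdot\nabla^4v+\mathcal A(\pi,\zeta)$$
is injective. Choose $\chi_1,\dots,\chi_{19}\in C_c^\infty(0,T)$ such that $\Lambda u=(\int\chi_iu)_i$ is injective on its range. Then (12) gives
$$|\Lambda\Psi(\pi,\zeta,h)|\ge c\,h^{k-1}\tag{13}$$
for some $c>0$ and all small $(\pi,\zeta,h)$.

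**Step V: upper bounds.** Suppose that (U$_k$) fails along distinct pairs $\xi^\pm\to\xi^*$, with temporal offsets $\bar\tau\pm h$. Every limit of their normalized differences lies in the kernel of the Jacobian. By Step III, $h\ne0$ eventually, and
$$\xi^+-\xi^-=2h\big(\xi'(0)+o(1)\big).$$
Hence their $\pi$-components have the form $\pi\mp h(\eta+\zeta)$ with $\pi,\zeta\to0$, and $\|Z_+-Z_-\|_I=o(|h|^k)$.

Multiply (11) by $\chi_i$, integrate by parts twice, and use (2). For small $\bar\tau$ there are no boundary terms, so
$$|\Lambda\Psi(\pi,\zeta,h)|\le C\,\|Z_+-Z_-\|_I/|h|=o(h^{k-1}).$$
This contradicts (13). Thus (U$_k$) holds, which gives both local injectivity and the upper bound. ∎

Theorem 1 identifies $n^{-1/10}$ as the slowest polynomial rate when only the offsets are unknown. We have not determined whether slower polynomial rates occur for the full state on other motions.

## A Lemmas and their proofs

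**Lemma 1.**

*(a) Suppose that two parameters have temporal offsets $\pm h$ and mean data vectors within Euclidean distance $\sigma$. Then every estimator satisfies $\mathbb P(|\hat t_d-t_d|\ge|h|)>0.3$ at one of them.*

*(b) Property (L$_k$) implies the lower bound in (1) with $\alpha=1/(2k)$.*

*(c) Under (C1) and (C2), property (U$_k$) implies the upper bound in (1) with $\alpha=1/(2k)$.*

**Proof.** (a) By the Neyman–Pearson lemma, every test between the two Gaussian laws has average error probability at least $\mathbb P(\mathcal N(0,1)>1/2)>0.3$. Apply this to the test given by the sign of $\hat t_d$.

(b) A range is a 1-Lipschitz function of position. The mean vectors are therefore within distance $C\sqrt{Nn}\,|h|^k$. Take $h$ to be a small multiple of $n^{-1/(2k)}$ and use (a).

(c) Let $r_\xi(t)\in\mathbb R^3$ collect the noise-free ranges to the first three anchors. Then
$$(r_{\xi,i}+r_{\xi',i})(r_{\xi,i}-r_{\xi',i})=(Z_\xi+Z_{\xi'}-2A_i)\cdot(Z_\xi-Z_{\xi'}).$$
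By (C1) and (C2), the three vectors $Z_\xi+Z_{\xi'}-2A_i$ are linearly independent on $I$ for $\xi,\xi'$ in a small ball $U$. Thus $Z_\xi-Z_{\xi'}=B(r_\xi-r_{\xi'})$, with $B$ uniformly bounded in $C^1$. By (2) and (U$_k$),
$$|\xi-\xi'|^k\le C\|r_\xi-r_{\xi'}\|_I.$$

Let $Y$ be the step function equal to $(Y_{1j},Y_{2j},Y_{3j})$ on the $j$th sampling interval. The discretization error is $O(1/n)$. Doob's maximal inequality, applied to the partial sums of the noise, then gives $\mathbb E_\xi\|Y-r_\xi\|_I=O(n^{-1/2})$ uniformly on $U$.

Let $\hat\xi$ be a measurable minimizer of $\|Y-r_{\xi'}\|_I$ over $\xi'\in U$. Then $|\hat\xi-\xi|^k\le2C\|Y-r_\xi\|_I$. Jensen's inequality completes the proof. ∎

**Lemma 2.** *Let $R:I\to SO(3)$ be smooth and let $v\in\mathbb R^3$. If $\ddot Rv\in\mathcal V_1$ and $R^{(4)}v\in\mathcal V_2$, then either $\omega$ is constant or $\ddot Rv=-\rho^2Rv$ for a constant $\rho\ge0$.*

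**Proof.** The case $v=0$ is trivial. Otherwise, rescale $v$ and rotate the body axes so that $v=e_1$. The hypotheses read
$$\nabla^2v=\nabla c_1+c_0,\tag{14}$$
$$\nabla^4v=\nabla^2x_2+\nabla x_1+x_0,\tag{15}$$
with constant vectors $c_i,x_i$.

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and write $\omega=(w,y)$. Then
$$\nabla(X_1,X_\perp)=\big(\dot X_1+\operatorname{Im}(\bar yX_\perp),\ \dot X_\perp+iwX_\perp-iyX_1\big).\tag{16}$$
In particular, $\nabla^2v=(-|y|^2,\ -i\dot y+wy)$. For a constant $X$, the first components of $\nabla X$ and $\nabla^2X$ are
$$\operatorname{Im}(\bar yX_\perp)\qquad\text{and}\qquad\operatorname{Im}(\dot{\bar y}X_\perp)+w\operatorname{Re}(\bar yX_\perp)-|y|^2X_1.\tag{17}$$

After a rotation about $e_1$, we may write $c_1=(\mu,-2i\gamma)$ with $\mu$ real and $\gamma\ge0$. Then
$$\nabla c_1=(-2\gamma\operatorname{Re}y,\ 2\gamma w-i\mu y),$$
and (14) becomes
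$$|y-\gamma|=\rho,\qquad\dot y=-iw(y-2\gamma)+\mu(y-\gamma)+\nu,\tag{18}$$
for constants $\rho\ge0$ and $\nu=\nu_1+i\nu_2$.

*Case 1: $y$ is constant.* If $w$ is constant, we are done. Otherwise (18) forces $y=2\gamma$. If $\gamma=0$, then $\nabla^2v=0$ and we are done. If $\gamma>0$, then (16) shows that the first component of $\nabla^4v$ is $y^2w^2+y^4$. By (17), the first component of the right side of (15) is affine in $w$. Since $w$ takes an interval of values, this is impossible.

In the remaining cases $y$ is nonconstant. Then $\rho>0$ and $y=\gamma+\rho e^{i\theta}$ for a smooth $\theta$. Choose an open interval $J_0$ on which $\dot\theta\ne0$ and $\sin\theta\ne0$. Equation (18) gives
$$i\rho(\dot\theta+w)=\mu\rho+(\nu+i\gamma w)e^{-i\theta}.\tag{19}$$

*Case 2: $\gamma=0$.* The real part of (19), holding on an interval of values of $\theta$, forces $\mu=\nu=0$. Thus $\dot y=-iwy$ on all of $I$, and $\nabla^2v=-\rho^2v$, as required.

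For $\gamma>0$, put $\tilde w=w+\nu_2/\gamma$. On $J_0$, the real and imaginary parts of (19) give
$$\tilde w=-\frac{\mu\rho+\nu_1\cos\theta}{\gamma\sin\theta},\qquad\dot\theta=-w+\frac{\gamma\tilde w\cos\theta-\nu_1\sin\theta}{\rho}.\tag{20}$$

*Case 3: $\gamma>0$ and $\mu=\nu_1=0$.* On $J_0$, the function $w$ is constant, $\dot\theta=-w$, and $\nabla^2v=(-|y|^2,\gamma w)$. By (16), the first component of $\nabla^4v$ is
$$|y|^4-\partial^2|y|^2+\gamma w\operatorname{Im}\dot{\bar y}+\gamma w^2\operatorname{Re}y.$$
Since $|y|^2=\gamma^2+\rho^2+2\gamma\rho\cos\theta$, its second harmonic is $2\gamma^2\rho^2\cos2\theta$, which is nonzero. The expressions in (17) are trigonometric polynomials of degree at most one. This contradicts (15).

*Case 4: $\gamma>0$ and $(\mu,\nu_1)\ne(0,0)$.* Equations (14) and (15) give
$$\nabla^3c_1=\nabla^2(x_2-c_0)+\nabla x_1+x_0.\tag{21}$$
Use $\theta$ as the variable on $J_0$, so that $\partial=\dot\theta\,d/d\theta$. By (20), both sides of (21) are rational functions of $\cos\theta$ and $\sin\theta$. They agree on an interval and hence identically, so we may compare their poles.

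The function $w$ has a simple pole at some $\theta_0\in\{0,\pi\}$. With $s=\theta-\theta_0$, write
$$w=\frac{\alpha}{s}+O(1),\qquad\dot\theta=\frac{\alpha_1}{s}+\alpha_0+O(s),$$
where the coefficients are real and $\alpha\ne0$. The complex component of $\nabla c_1$ has leading term $2\gamma\alpha/s$.

Suppose that $\alpha_1\ne0$. The first application of $\nabla$ to a constant produces a pole of order at most one, and each further application adds at most two. The right side of (21) thus has a pole of order at most three. By (16), the complex component of the left side has leading term $6\gamma\alpha\alpha_1^2/s^5$, a contradiction.

Suppose that $\alpha_1=0$. Each application of $\nabla$ now adds at most one to the order, so the right side has a pole of order at most two. The complex component of the left side has leading term
$$2\gamma\alpha(i\alpha-\alpha_0)(i\alpha-2\alpha_0)/s^3.$$
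Its coefficient is nonzero because $\alpha\neq0$ and $\alpha_0$ are real. This is again a contradiction. ∎

**Lemma 3.** *Let $\ell^*\ne0$ and $v\ne0$, and let $L$ and $H_\beta$ be as in the proof of Theorem 2. Suppose that*
$$s\nabla^4v+\nabla L\pi-L\zeta-H_\beta=0$$
*as a polynomial in the independent variables $\omega,\dot\omega,\ddot\omega,\omega^{(3)}$, where $\pi=(b,\lambda,\beta)$. Then $s=0$ and $\pi=\zeta=0$. In particular, $L\zeta$ is the zero polynomial only for $\zeta=0$.*

**Proof.** Expanding (9) gives
$$K_\beta=(\beta\cdot\ell^*)I_3+\beta\ell^{*T}-2\ell^*\beta^T.$$
Suppose that $K_\beta$ is skew-symmetric. Its trace $2\beta\cdot\ell^*$ vanishes, and so $0=(K_\beta+K_\beta^T)\ell^*=-|\ell^*|^2\beta$. Thus $K_\beta$ is skew-symmetric only for $\beta=0$.

Write $\zeta=(b',\lambda',\beta')$, and examine the variables in decreasing order of differentiation.

- The only term containing $\omega^{(3)}$ is $s\,\omega^{(3)}\times v$. Hence $s=0$.
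- The only remaining term containing $\ddot\omega$ is $\ddot\omega\times\lambda$. Hence $\lambda=0$.
- The remaining terms containing $\dot\omega$ are $K_\beta\dot\omega-\dot\omega\times\lambda'$. Hence $K_\beta$ is skew-symmetric, which gives $\beta=0$ and then $\lambda'=0$.
- What is left is $\omega\times b-K_{\beta'}\omega-b'$. The same argument gives $b'=\beta'=b=0$. ∎

**Lemma 4.** *Fix $v$ and $R(0)$, and under (M2) also fix $f(0)\ne0$. In either family, the smooth functions $\omega$ for which (E) holds form an open dense subset of $C^\infty(I,\mathbb R^3)$.*

**Proof.** Condition (E) says that finitely many functions on $I$ are linearly independent, or equivalently that their Gram determinant is nonzero. This determinant is continuous in $\omega\in C^3(I)$, which gives openness. It is analytic along every line $(1-s)\omega+s\omega_1$, because the solution of a linear differential equation depends analytically on such a parameter. Density therefore follows once (E) holds for a single $\omega_1$.

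Write $F=F^0+R^TG$. Under (M1), $F^0=\omega\times v$ and $G=g$. Under (M2), $F^0=0$ and $G=f(0)+\int_0^tRv$. In both cases $G(0)\ne0$ and $|G(t)-G(0)|\le|v|t$, whatever the attitude history.

Choose rotations $Q_1,\dots,Q_4$ such that the points $Q_i^TG(0)$ are affinely independent. Choose a finite set $S\subset\mathbb R^{12}$ on which no nonzero polynomial of degree at most four vanishes identically. Consider the linear equations
$$\big(F^0(x)+Q_i^TG(0)\big)\cdot P(x)+q(x)=0,\qquad x\in S,\quad1\le i\le4.$$
They force $P(x)=0$ and $q(x)=0$ on $S$, and hence $P=0$ and $q=0$. This remains true if $G(0)$ is perturbed slightly in each equation.

Now choose a smooth attitude history with the prescribed $R(0)$ that realizes each pair
$$\big(R,(\omega,\dot\omega,\ddot\omega,\omega^{(3)})\big)=(Q_i,x)$$
at its own time in $(0,\epsilon)$. Such a history exists because $SO(3)$ is connected and only finitely many jets are prescribed. For small $\epsilon$, it satisfies (E). ∎

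## References

[1] A. Goudar. On observability and identifiability of tightly-coupled ultrawideband-aided inertial localization. Technical report, supervised by A. P. Schoellig, arXiv:2107.14326, 2021.

[2] A. Goudar and A. P. Schoellig. Online spatio-temporal calibration of tightly-coupled ultrawideband-aided inertial localization. arXiv:2108.00133, 2021.

[3] M. Anguelova and B. Wennberg. State elimination and identifiability of the delay parameter for nonlinear time-delay systems. *Automatica* 44, 2008.

[4] R. Hermann and A. J. Krener. Nonlinear controllability and observability. *IEEE Transactions on Automatic Control* 22, 1977.

[5] Y. Yang, P. Geneva, K. Eckenhoff and G. Huang. Degenerate motion analysis for aided INS with online spatial and temporal sensor calibration. *IEEE Robotics and Automation Letters* 4, 2019.

[6] J. Kelly. On the identifiability of aided inertial navigation under measurement delays: a geometric approach. arXiv:2606.29123, 2026.

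[7] J. Kelly, P. T. Kyaw and M. Giamou. Lost in time? Continuous symmetry and identifiability in aided inertial navigation with unknown measurement delays. arXiv:2607.03699, 2026.

[8] A. Goudar, J. Kelly and T. D. Barfoot. Galilean robots, Aristotelian sensors: joint spatiotemporal trajectory estimation and extrinsic calibration. arXiv:2611.12526, 2026.

[9] P. Heinrich and J. Kahn. Optimal rates for finite mixture estimation. arXiv:1507.04313, 2015.
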